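# Unbatching Secure Aggregation: A Sharp Step-Size Threshold for Multi-Round Privacy in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-RoundSecAgg (So et al. 2023) protects users over many rounds of federated learning by tying them into batches of size $T$ that always participate together. Its guarantee is proved for frozen local models. We ask whether a batch still hides its members when the local models are produced by training. We answer this for generic smooth, strongly convex losses in dimension $d$, trained with at least two local steps and Gaussian gradient noise. For every batch size from $6$ up to order $d/\log d$, a passive server can recover the individual converged updates of a batch, as an unordered list, **if and only if the step sizes satisfy $\sum_t\eta_t^6=\infty$**. The threshold depends on neither the batch size nor the number of local steps, and the server needs no parametric model of the losses. For $\eta_t\propto t^{-\alpha}$ with $\alpha<1/6$, the optimal reconstruction error after $J$ rounds has order $J^{-(1-6\alpha)/2}$. The leak is carried by the covariance of the noise. Adding the noise after the local steps restores privacy for every polynomially decaying schedule, with a batch size independent of $d$.

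## 1 Introduction

In federated learning (FL), users run a few gradient steps on their own data and a server averages the results (McMahan et al. 2017). A single user's update can be inverted to reveal training samples (Geiping et al. 2020). Secure aggregation therefore discloses only the sum of the updates (Bonawitz et al. 2017).

So et al. (2023) showed that this protection erodes over time. As training converges, each user's update settles, and sums over varying subsets can be solved for the individual updates. Their scheme, Multi-RoundSecAgg, selects only whole batches of $T$ users. If the local models are frozen, the server then learns nothing finer than batch sums. Their Remarks 3 and 7 argue that frozen models are the worst case and that nonlinear processing cannot split a batch.

However, a user's successive local models all come from one loss function, and after two local steps they depend on it nonlinearly. This raises the question that we study: *when does an honest training run reveal the individual converged updates inside a batch?*

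**Contributions.**

1. We give a passive attack that recovers the converged updates of a generic batch whenever $\sum_t\eta_t^6=\infty$. It needs only two local steps and works for batch sizes up to order $d/\log d$.
2. We prove the rigidity theorem behind the attack. The covariance of the aggregate reveals a Riemannian metric on the model space. Its curvature and three lower-order quantities determine the individual users.
3. We prove a matching converse. If $\sum_t\eta_t^6<\infty$, six users per batch already prevent exact recovery, even after infinitely many rounds. The same bound shows that our reconstruction rate is optimal in the number of rounds.
4. We show that the position of the noise is responsible. If it is added after local training, batches of size $T>r^3$ prevent exact recovery whenever $\sum_t\eta_t^r<\infty$.

## 2 Related Work

Leakage caused by changing participation is studied by So et al. (2023), Lam et al. (2021), and Deer, Ali, and Avestimehr (2022). That leakage does not separate users who always participate together. Pasquini, Francati, and Ateniese (2022) do separate such users, but their server sends inconsistent models. Elkordy et al. (2022) bound the mutual information leaked by secure aggregation, with bounds that grow with the number of rounds.

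The closest attack is SRATTA (Marchand et al. 2023). It is passive, and it uses local training to group recovered samples by user, up to a permutation. It requires a fully connected ReLU first layer and a prior on the data, and it comes with no threshold or converse. Driouich et al. (2022) reconstruct a least-squares user by regressing her updates on the global model, but they observe her unaggregated messages. Our attack sees only aggregates and treats the losses as unknown smooth functions.

Several of our tools are borrowed. Step-size expansions of local training appear in Nichol, Achiam, and Schulman (2018). Our averaging lemma follows the method of Lamberton and Pagès (2002). Berger, Bryant, and Griffiths (1983) proved uniqueness for the Gauss equations of generic immersions of low codimension. Our immersion has codimension $(T-1)d$ and is built from gradients, so it needs a new argument. To pass from infinitesimal to global uniqueness, we use Connelly's (2005) comparison of tangent spaces, together with the idea of adding one more summand, as in Massarenti and Mella (2024).

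## 3 System Model

### 3.1 Federated Learning with Batch Partitioning

There are $N$ users with losses $L_i:\mathbb R^d\to\mathbb R$. We call $\mathbf L=(L_i)$ an *instance* and write $x^*$ for the minimizer of $L=\frac1N\sum_iL_i$.

**Assumption 1.** Each $L_i$ is infinitely differentiable, and each derivative of order at least two is bounded. The eigenvalues of $\nabla^2L_i(x)$, over all $x$, lie in a compact subset of $(\mu,\rho)$, where $0<\mu<\rho$.

**User Selection.** The users form batches of size $T$. An *admissible set* is a union of $K/T$ batches, where $K<N$. Under a common dropout probability, Multi-RoundSecAgg selects independent, uniformly random admissible sets $\mathcal S^{(t)}$ in the rounds that it does not skip. We number only those rounds.

**Local Training.** Throughout, $E\ge2$ and $\sigma>0$. A selected user starts from $w_0=x^{(t)}$ and computes

$$w_{e+1}=w_e-\eta_t\big(\nabla L_i(w_e)+\sigma\xi_e\big),\qquad 0\le e<E,\tag{1}$$

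with fresh standard Gaussian vectors $\xi_e$. This is a common idealization of gradient noise, and noise is injected at the same place in private SGD (Abadi et al. 2016). Her normalized update is $Z_i=(x^{(t)}-w_E)/\eta_t$. The server receives $Y_t=\sum_{i\in\mathcal S^{(t)}}Z_i$ and sets $x^{(t+1)}=x^{(t)}-\eta_tY_t/K$. The initial model is fixed.

**Assumption 2.** The step sizes are positive, nonincreasing and tend to zero. For all large $t$, $\eta_t-\eta_{t+1}\le\frac{\mu E}{2}\eta_t^2$.

This covers $\eta_t=\eta_0(t+1)^{-\alpha}$ for $0<\alpha<1$. It also covers $\eta_t=2/(\mu(t_0+Et))$, the per-round form of the schedule of Li et al. (2020) that underlies the convergence theorem of So et al. We write

$$\Lambda_r(J)=\sum_{t<J}\eta_t^r .$$

**Threat Model.** The server is honest but curious. It knows the protocol parameters and observes the *transcript* $(\mathcal S^{(t)},Y_t)_{t<J}$, whose law is $\mathbb P^J_{\mathbf L}$. We allow $J=\infty$.

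### 3.2 Multi-round Privacy of the Converged Updates

Let $f_i=\nabla L_i$, $H_i=\nabla^2L_i$ and $C_i=\nabla^3L_i$. Brackets denote contraction, so $C[v]$ is a matrix and $C[v,w]$ is a vector. The *converged update* of user $i$ is

$$u_i=f_i(x^*).$$

Late in training, $Z_i$ is approximately $Eu_i$ plus noise. Thus $u_i$ plays the role of the frozen local model of So et al.

**Key Metrics.** Fix a batch $\mathcal G$. Permuting its losses does not change the law of the transcript, so the most that a server can recover about the $u_i$ is the unordered list $\{u_i\}_{i\in\mathcal G}$. We measure an attack by its error up to ordering. We measure privacy by the total variation distance $\mathrm{TV}$ between the transcripts of instances with different lists.

**Genericity.** The *jet* of the batch at $x$ is $(f_i(x),H_i(x),C_i(x))_{i\in\mathcal G}$. A statement holds for *generic* jets if it holds wherever some fixed nonzero polynomial does not vanish. A batch is generic if its jet at $x^*$ is. An arbitrarily small perturbation makes any batch generic: add cut-off cubic polynomials to its losses, and subtract their sum from a user outside the batch, which keeps $x^*$ fixed.

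## 4 Proposed Attack

The attack has two components. The first estimates Taylor coefficients of the mean and covariance of a batch's update. The second recovers the individual users from them. Sums over $i$ in this section run over $\mathcal G$.

**Component 1 (Estimating the batch statistics).** Let $\nu=\sum_{e<E}e^2=2\binom E3+\binom E2$, and define the following functions of $x$:

$$P=\sum_iH_if_i,\qquad M=\sum_iH_i^2,\qquad V=\sum_i\Big(\tbinom E3H_i^2f_i+\tfrac\nu2C_i[f_i,f_i]\Big).$$

A subscript $\mathcal G$ denotes a sum over the batch, $D$ denotes the derivative in $x$, and $\Delta$ is the Laplacian.

**Lemma 1.** *At model $x$ and step size $\eta$, the mean and covariance of $Z_{\mathcal G}$ are, up to $O(\eta^3)$,*

$$\mathrm{mean}=Ef_{\mathcal G}-\eta\tbinom E2P+\eta^2\Big(V+\tfrac{\sigma^2}{2}\tbinom E2\Delta f_{\mathcal G}\Big),\tag{2}$$

$$\mathrm{cov}=\sigma^2\Big(ETI-2\eta\tbinom E2H_{\mathcal G}+\eta^2\big(2\nu\,DP-\tbinom E2M\big)\Big).\tag{3}$$

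*For each fixed $\omega$,*

$$\log\mathbb E\,e^{\mathrm i\omega^\top Z_{\mathcal G}}=\mathrm i\,\omega^\top\mathrm{mean}-\tfrac12\omega^\top\mathrm{cov}\,\omega-\tfrac{\mathrm i}{2}\nu\sigma^4\eta^2C_{\mathcal G}[\omega,\omega,\omega]+O(\eta^3).\tag{4}$$

The proof is in Appendix A.

The iterates stay at distance of order $\sqrt{\eta_t}$ from $x^*$. We therefore give the monomial $\eta^k(x-x^*)^m$, with multi-index $m$, the *weight* $2k+|m|$. For each admissible set, the server estimates by regression all Taylor coefficients of weight at most $6$ of the mean and covariance of $Y_t$.

Means and covariances add over batches. Since $K<N$, the batch incidence vectors of the admissible sets span $\mathbb R^{N/T}$, so the server obtains these coefficients for each batch. By (2) and (3), they determine the Taylor expansions at $x^*$ of $P$ to order four, and of $M$ and $V$ to order two.

**Example 1** ($E=2$). The first noise vector passes through the second gradient step. To the relevant order it is multiplied by $I-\eta H_i+\eta^2C_i[f_i]$. The covariance thus reveals $\sum_i(H_i^2+2C_i[f_i])$, while the mean reveals $DP=\sum_i(H_i^2+C_i[f_i])$. Together they give $M$.

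**Component 2 (Separating the users).** With $[\cdot,\cdot]$ denoting the commutator of matrices, the server computes four *invariants*:

$$\begin{aligned}
A&=\sum_iC_i[f_i]&&=DP-M,\\
\Gamma_{abp}&=\sum_{i,s}C_{i,abs}H_{i,sp}&&=\tfrac12(\partial_aM_{bp}+\partial_bM_{ap}-\partial_pM_{ab}),\\
R_{abpq}&=\sum_{i,s}(C_{i,abs}C_{i,pqs}-C_{i,aps}C_{i,bqs})&&=\partial_p\Gamma_{abq}-\partial_b\Gamma_{apq},\\
W&=\sum_i\big[H_i,C_i[f_i]\big]&&=\tbinom{E+1}{3}^{-1}\big((DV)^\top-DV\big).
\end{aligned}\tag{5}$$

These identities follow from the product rule. For the last one, we use

$$DV=\sum_i\Big(\tbinom E3\big(H_i^3+C_i[H_if_i]+H_iC_i[f_i]\big)+\tfrac\nu2\nabla^4L_i[f_i,f_i]+\nu\,C_i[f_i]H_i\Big).\tag{6}$$

The server then outputs a jet with these invariants.

Geometrically, $M$ is the metric induced by $x\mapsto(f_i(x))_{i\in\mathcal G}\in\mathbb R^{Td}$. The $\Gamma_{abp}$ are its Christoffel symbols, and the third line of (5) is a form of the Gauss equation for its curvature.

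## 5 Theoretical Results

### 5.1 Guarantees of the Attack

We first show that Component 2 has a unique answer. Below, $c_0$ is an absolute constant.

**Theorem 1.** *Let $T\ge2$ and $d\ge c_0T\log T$. Any jet with the same invariants $(A,\Gamma,R,W)$ as a generic jet is obtained from it by permuting the users.*

The proof is in Appendix B.

**Theorem 2.** *Let $T\ge2$ and $d\ge c_0T\log T$.*

1. *If $\sum_t\eta_t^6=\infty$, there is one measurable function of the infinite transcript that equals $\{u_i\}_{i\in\mathcal G}$ almost surely, for every instance in which $\mathcal G$ is generic.*
2. *Let $\eta_t=\eta_0(t+1)^{-\alpha}$ with $0<\alpha<1/6$. For every such instance, an estimator based on $J$ rounds recovers the current gradients $\{\nabla L_i(x^{(J)})\}_{i\in\mathcal G}$ with error $O(J^{-(1-6\alpha)/2})$ in probability.*

*In both parts, the individual Hessians and third derivatives are recovered as well.*

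The proof is in Appendix C.

**Remark 1** (Frozen Models Are Not the Worst Case). Theorem 2 is consistent with the guarantee that So et al. prove for frozen models. It shows that this guarantee does not carry over to models produced by training, and that nonlinear processing can then split a batch.

### 5.2 Optimality of the Attack

**Theorem 3.** *Let $T\ge6$, let $\mathcal G$ be generic, and let $\mathcal I\subset\mathcal G$ have size $T-2$. There is a constant $\kappa$ with the following property. For every sufficiently small $\delta=(\delta_i)_{i\in\mathcal I}$, there is an instance $\mathbf L^\delta$ with the same summed loss in every batch, and with converged updates $u_i+\delta_i$ for $i\in\mathcal I$, such that*

$$\mathrm{TV}\big(\mathbb P^J_{\mathbf L},\mathbb P^J_{\mathbf L^\delta}\big)\le\kappa\,\|\delta\|\,\Lambda_6(J)^{1/2}\qquad\text{for all }J\le\infty.$$

*The instance $\mathbf L^\delta$ depends smoothly on $\delta$, and $\mathbf L^0=\mathbf L$.*

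The proof is in Appendix D. Combining the two theorems gives our main result.

**Corollary 1.** *Let $T\ge6$ and $d\ge c_0T\log T$. The converged updates of generic batches can be recovered almost surely from the infinite transcript if and only if $\sum_t\eta_t^6=\infty$.*

*Proof.* Sufficiency is Theorem 2. Suppose that the sum is finite, and take a small $\delta\ne0$ in Theorem 3. The new batch is again generic. Its list differs from the original one, because the $u_i$ are generically distinct and move only slightly. The distance $\mathrm{TV}$ is at most $1/3$, so every estimator fails with probability at least $1/3$ on one of the two instances. ∎

**Remark 2** (Why the Exponent Is Six). The metric $M$ enters the transcript at order $\eta^2$. Its curvature requires two derivatives, and each costs a factor $\sqrt\eta$. The resulting signal has size $\eta^3$ against noise of constant size, so it is detectable exactly when $\sum_t(\eta_t^3)^2$ diverges. Theorem 3 shows that no combination of the stronger signals identifies the users.

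**Remark 3** (Optimality of the Rate). For $\alpha<1/6$, $\Lambda_6(J)$ has order $J^{1-6\alpha}$. By Theorem 3, a shift $\delta$ whose size is a small multiple of $J^{-(1-6\alpha)/2}$ cannot be detected reliably. It changes the current gradients of the users in $\mathcal I$ by $\delta+O(\|\delta\|\,\|x^{(J)}-x^*\|)$. For $T\ge6$, the rate in Theorem 2 therefore cannot be improved uniformly near any generic instance.

### 5.3 Mitigating the Leakage

Under *output noise*, each user takes $E$ exact gradient steps and then adds $\sigma\sqrt E\,\xi$ to $Z_i$. She injects the same total variance as in (1). In both noise models, $\mathbb E\|x^{(t)}-x^*\|^2=O(\eta_t)$ by Lemma 4.

**Theorem 4.** *Consider output noise in any dimension. Let $r\ge2$ be an integer, let $T>r^3$, and let the derivatives of orders $1,\dots,r$ of the batch's losses at $x^*$ be generic. Then the conclusion of Theorem 3 holds for every $\mathcal I\subset\mathcal G$ of size $T-r^3$, with $\Lambda_r$ in place of $\Lambda_6$.*

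The proof is in Appendix E.

**Remark 4** (The Position of the Noise Matters). Let $\eta_t\propto t^{-\alpha}$ with $\alpha\le1/6$, and take $T>(\lfloor1/\alpha\rfloor+1)^3$ and $d\ge c_0T\log T$. The same generic batch is recovered exactly under (1) and cannot be recovered under output noise.

## 6 Conclusion

We determined when batch partitioning hides the converged updates of generic smooth losses during noisy local training. For batch sizes from $6$ up to order $d/\log d$, the answer depends only on whether $\sum_t\eta_t^6$ converges. The usual $1/t$ and $1/\sqrt t$ schedules are on the private side. For schedules on the other side, enlarging the batch within this range does not prevent recovery.

Our results are statistical. We do not claim an efficient algorithm for Component 2, and the constants depend on the instance and on $d$. The privacy bounds concern nearby instances and are weaker than differential privacy. The exact threshold for $T\le5$, for batches larger than order $d/\log d$, and for data-dependent minibatch noise remains open.

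## References

- Abadi, M.; et al. 2016. Deep learning with differential privacy. *CCS*.
- Berger, E.; Bryant, R.; and Griffiths, P. 1983. The Gauss equations and rigidity of isometric embeddings. *Duke Math. J.* 50.
- Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.
- Bonawitz, K.; et al. 2017. Practical secure aggregation for privacy-preserving machine learning. *CCS*.
- Connelly, R. 2005. Generic global rigidity. *Discrete Comput. Geom.* 33.
- Deer, A.; Ali, R. E.; and Avestimehr, A. S. 2022. On multi-round privacy in federated learning. *Asilomar*.
- Driouich, I.; Xu, C.; Neglia, G.; Giroire, F.; and Thomas, E. 2022. Local model reconstruction attacks in federated learning and their uses. arXiv:2210.16205.
- Elkordy, A. R.; Zhang, J.; Ezzeldin, Y. H.; Psounis, K.; and Avestimehr, S. 2022. How much privacy does federated learning with secure aggregation guarantee? arXiv:2208.02304.
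- Geiping, J.; Bauermeister, H.; Dröge, H.; and Moeller, M. 2020. Inverting gradients: How easy is it to break privacy in federated learning? *NeurIPS*.
- Lam, M.; et al. 2021. Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix. *ICML*.
- Lamberton, D.; and Pagès, G. 2002. Recursive computation of the invariant distribution of a diffusion. *Bernoulli* 8.
- Li, X.; Huang, K.; Yang, W.; Wang, S.; and Zhang, Z. 2020. On the convergence of FedAvg on non-IID data. *ICLR*.
- Marchand, T.; Loeb, R.; Marteau-Ferey, U.; Ogier du Terrail, J.; and Pignet, A. 2023. SRATTA: Sample re-attribution attack of secure aggregation in federated learning. *ICML*.
- Massarenti, A.; and Mella, M. 2024. Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.* 173.
- McMahan, H. B.; et al. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
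- Nichol, A.; Achiam, J.; and Schulman, J. 2018. On first-order meta-learning algorithms. arXiv:1803.02999.
- Pasquini, D.; Francati, D.; and Ateniese, G. 2022. Eluding secure aggregation in federated learning via model inconsistency. *CCS*.
- So, J.; Ali, R. E.; Güler, B.; Jiao, J.; and Avestimehr, A. S. 2023. Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning. *AAAI*. arXiv:2106.03328.

---

**Organization.** Appendix A expands one training round. Appendix B proves the rigidity theorem. Appendix C analyzes the trajectory and the attack. Appendices D and E prove the two privacy bounds. We write $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis.

## A Expansion of One Round: Proof of Lemma 1

By Assumption 1 and induction on $e$, every derivative of $w_e$ in $(\eta,x)$ is bounded by a polynomial in $\|x\|$ and the $\|\xi_j\|$, for bounded $\eta$. We may therefore differentiate under expectations, and Taylor remainders are controlled in every $L^q$ with $q<\infty$.

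Fix one user, drop her index, and let $s_e=ef+\sigma\sum_{j<e}\xi_j$. From (1),

$$w_e=x-\eta s_e+\eta^2H\sum_{j<e}s_j+O(\eta^3).$$

Since $Z=\sum_{e<E}(f(w_e)+\sigma\xi_e)$, we obtain $Z=Z^0+\eta Z^1+\eta^2Z^2+O(\eta^3)$, where

$$Z^0=s_E,\qquad Z^1=-H\sum_{e<E}s_e,\qquad Z^2=\sum_{e<E}\Big(H^2\sum_{j<e}s_j+\tfrac12C[s_e,s_e]\Big).$$

The three means are $Ef$, $-\binom E2Hf$ and $\binom E3H^2f+\frac\nu2C[f,f]+\frac{\sigma^2}2\binom E2\Delta f$. This gives (2). Moreover, $\mathrm{Cov}(Z^0)=\sigma^2EI$ and

$$\mathrm{Cov}(Z^1,Z^0)=-\sigma^2\tbinom E2H,\quad \mathrm{Cov}(Z^1)=\sigma^2\nu H^2,\quad \mathrm{Cov}(Z^2,Z^0)=\sigma^2\big(\tbinom E3H^2+\nu C[f]\big).$$

The $\eta^2$ coefficient of the covariance is therefore $\sigma^2\big(2\nu(H^2+C[f])-\binom E2H^2\big)$. This gives (3), because $D(Hf)=H^2+C[f]$.

Finally,

$$\mathbb Ee^{\mathrm i\omega^\top Z}=\mathbb Ee^{\mathrm i\omega^\top(Z^0+\eta Z^1)}+\mathrm i\eta^2\,\mathbb E\big[\omega^\top Z^2e^{\mathrm i\omega^\top Z^0}\big]+O(\eta^3).$$

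The first term is a Gaussian characteristic function. In the second, tilting by $e^{\mathrm i\omega^\top Z^0}$ shifts each $\xi_j$ by $\mathrm i\sigma\omega$. This replaces the vector $f$ by $f+\mathrm i\sigma^2\omega$ in $\mathbb EZ^2$, with $H$, $C$ and $\Delta f$ unchanged. Taking logarithms and summing over the independent users gives (4). ∎

## B Rigidity of a Batch: Proof of Theorem 1

For symmetric $3$-tensors $C$ and $X$, define the symmetric bilinear map

$$B(C,X)_{abpq}=\sum_s\big(C_{abs}X_{pqs}+X_{abs}C_{pqs}-C_{aps}X_{bqs}-X_{aps}C_{bqs}\big),$$

so that $R=\frac12\sum_iB(C_i,C_i)$. Call $(C_1,\dots,C_n)$ *rigid* if both of the following hold.

- The $nd$ slices $C_i[\mathbf e_s]$ are linearly independent.
- Every solution of $\sum_iB(C_i,X_i)=0$ has the form $X_i=\sum_j\Omega_{ij}C_j$ with $\Omega$ skew-symmetric.

Tuples of this form are always solutions. Rigidity is thus a maximal-rank condition, and it holds generically once it holds for one tuple. We construct such a tuple for $n=T+1$ from triple systems.

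**Lemma 2.** *Let $T\ge2$, $n=T+1$ and $d\ge c_0T\log T$. There are families $\mathcal T_1,\dots,\mathcal T_n$ of $3$-subsets of $\mathbb Z_d$ with the properties below. Two points are called adjacent if they are distinct and share a triple of some family.*

1. *Each pair of points lies in at most one triple, counted over all families.*
2. *Each family is a connected hypergraph on $\mathbb Z_d$.*
3. *For every $i$, every point $s$, and every set $\mathcal Q$ of at most four other points, there is $\{a,b,s\}\in\mathcal T_i$ such that neither $a$ nor $b$ is adjacent to a point of $\mathcal Q$.*

*Proof.* Let $k=\lceil c_1\log d\rceil$ for a large absolute constant $c_1$. Taking $c_0$ large makes $d$ large and ensures $12nk\le d/100$.

Draw $2n$ lists of $k$ blocks $\{0,v,w\}$, with all the $v$ and $w$ independent and uniform. The *differences* of a block are $\pm v,\pm w,\pm(v-w)$. Fix one list and condition on the set $\mathcal D$ of differences of the other lists, which has size at most $d/100$. Call a block *clean* if its differences avoid $\mathcal D$. Each of the following events has probability $1-o(1)$ as $d\to\infty$.

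(a) *For every set $\mathcal Q$ of at most four nonzero points, at least nine clean blocks satisfy $v-p,\,w-p\notin\mathcal D$ for all $p\in\mathcal Q$.* Each block qualifies independently with probability at least $0.89$. Apply Hoeffding's inequality and a union bound over $\mathcal Q$.

(b) *The clean blocks generate $\mathbb Z_d$.* For a prime $\ell\mid d$, a block is clean with $\ell\nmid v$ with probability at least $0.47$. Take a union bound over $\ell$.

(c) *No nonzero integer linear form of $\ell_1$-norm at most $6$ vanishes on the $2k$ variables of the list.* There are $O(k^6)$ forms, and each vanishes with probability at most $6/d$.

Under (c), the $6k$ differences of the list are distinct and nonzero. Also, for each $p\ne0$, at most two blocks have $v-p$ or $w-p$ among these differences. Indeed, such an equation expresses $p$ as a form of norm at most $3$ that involves this block and at most one other, and by (c) that form is determined by $p$. Hence, for one of the nine blocks in (a), all the $v-p$ and $w-p$ avoid the differences of all $2n$ lists.

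By averaging, in some outcome at least $n$ lists satisfy (a)–(c). Keep $n$ of them, and let $\mathcal T_i$ consist of all translates of the clean blocks of list $i$. Property 1 holds because all retained differences are distinct. Property 2 follows from (b). We proved Property 3 for $s=0$, and it is invariant under translation. ∎

**Lemma 3.** *Let $C_{i,abs}=1$ if $\{a,b,s\}\in\mathcal T_i$, and let it be $0$ otherwise. Then $(C_1,\dots,C_n)$ is rigid.*

*Proof.* The slices are nonzero by Property 3 and have disjoint supports by Property 1, so they are independent. Suppose that $\sum_iB(C_i,X_i)=0$. This says that $G_{ab,pq}=G_{ap,bq}$, where

$$G_{ab,pq}=\sum_{i,s}\big(C_{i,abs}X_{i,pqs}+X_{i,abs}C_{i,pqs}\big).$$

Let $\{a,b,s\}\in\mathcal T_i$, with $a$ not adjacent to $p$ and $b$ not adjacent to $q$. Then $G_{ap,bq}=0$, and so

$$X_{i,pqs}=\begin{cases}0&\text{if }p,q\text{ are not adjacent},\\-X_{j,abs'}&\text{if }\{p,q,s'\}\in\mathcal T_j.\end{cases}\tag{7}$$

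By Property 3, such $a,b$ exist whenever $p,q\ne s$. Taking $p=q$ shows that all entries with exactly two equal indices vanish. For any $\{a,b,s\}\in\mathcal T_i$, we then have

$$X_{i,sss}=G_{ab,ss}=G_{as,bs}=X_{i,bsb}+X_{i,asa}=0.$$

Since $X_i$ is symmetric, $X_{i,pqs}\ne0$ now requires $p,q,s$ to be pairwise adjacent.

Consider such an entry, and let $\{p,q,s'\}\in\mathcal T_j$. If $s'\ne s$, choose $a,b$ by Property 3 with $\mathcal Q=\{p,q,s'\}$. Then $X_{i,pqs}=-X_{j,abs'}=0$, because $a$ is not adjacent to $s'$. So each $X_i$ is supported on the triples of the families.

Finally, let $\{p,q,s\}$ and $\{p',q',s\}$ lie in $\mathcal T_j$. Choosing $a,b$ for $\mathcal Q=\{p,q,p',q'\}$, we get from (7)

$$X_{i,pqs}=-X_{j,abs}=X_{i,p'q's}.$$

By Property 2, $X_i$ takes a constant value $\Omega_{ij}$ on $\mathcal T_j$. The same display gives $\Omega_{ij}=-\Omega_{ji}$. ∎

*Proof of Theorem 1.* Let $(u_i,H_i,C_i)$ be generic, and let $(u_i',H_i',C_i')$ have the same invariants.

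**First Part (The curvature determines the $C_i$ up to an orthogonal matrix).** Regard $R$ as a polynomial map of $C=(C_1,\dots,C_T)$, and let $\mathcal V$ be the complex Zariski closure of its image. For generic $C$, the point $R(C)$ is a smooth point of $\mathcal V$, and the differential $dR_C$ maps onto the tangent space there. Since $R(C')=R(C)$, the image of $dR_{C'}$ lies in that tangent space, and hence in the image of $dR_C$. Both differentials are real, so the inclusion also holds over $\mathbb R$.

By Lemma 3 and genericity, there is $C_{T+1}$ such that $(C_1,\dots,C_{T+1})$ is rigid. For each $k$, the inclusion provides $X_1,\dots,X_T$ with

$$B(C_k',C_{T+1})=\sum_{i\le T}B(C_i,X_i).$$

Apply rigidity to $(X_1,\dots,X_T,-C_k')$. A skew-symmetric matrix has zero diagonal, so $C_k'=\sum_{j\le T}O_{kj}C_j$ for some matrix $O$. The equation $R(C')=R(C)$ becomes

$$\sum_{i,j}(O^\top O-I)_{ij}B(C_i,C_j)=0.$$

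By rigidity again, the symmetric matrix $O^\top O-I$ is skew-symmetric. Hence $O$ is orthogonal.

**Second Part (The same matrix acts on the $u_i$ and $H_i$).** Equality of $A$ gives $\sum_jC_j[u_j]=\sum_jC_j[\sum_kO_{kj}u_k']$. The slices are independent and $O$ is orthogonal, so $u_k'=\sum_jO_{kj}u_j$. The same argument applied to $\Gamma_{\cdot\cdot p}=\sum_jC_j[H_j\mathbf e_p]$ gives $H_k'=\sum_jO_{kj}H_j$.

**Third Part (The matrix is a permutation).** Let $\tau_{jkl}=\sum_iO_{ij}O_{ik}O_{il}-\mathbf 1\{j=k=l\}$. Equality of $W$ reads

$$\sum_j[H_j,F_j]=0,\qquad F_j=\sum_{k,l}\tau_{jkl}\,C_k[u_l].\tag{8}$$

If $\tau=0$, each column of $O$ is a unit vector whose cubes sum to $1$, so $O$ is a permutation matrix.

Now fix an orthogonal $O$ that is not a permutation, linearly independent $u_1,\dots,u_T$, and $j$ with $\tau_{j\cdot\cdot}\ne0$. The linear map $C\mapsto F_j$ is then onto the symmetric matrices. Those with eigenvalue multiplicities $n_1,n_2,\dots$ form a set of codimension

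$$\sum_\ell\Big(\tbinom{n_\ell+1}2-1\Big)\ge\sum_\ell\tbinom{n_\ell}2.$$

For $F_j$ in this set, the map $H_j\mapsto[H_j,F_j]$ has rank $\binom d2-\sum_\ell\binom{n_\ell}2$. The pairs $(H,C)$ satisfying (8) therefore have codimension at least $\binom d2$.

The matrix $O$ ranges over a semialgebraic set of dimension $\binom T2<\binom d2$. So the jets satisfying (8) for some such $O$ form a semialgebraic set of positive codimension, which lies in the zero set of a nonzero polynomial. A generic jet avoids it. ∎

## C Analysis of the Attack: Proof of Theorem 2

Let $z_t=(x^{(t)}-x^*)/\sqrt{\eta_t}$ and $\epsilon_t=\sqrt{\eta_t/\eta_{t+1}}-1$. Let $\mathbb E_t$ denote expectation given the rounds before $t$. By Assumption 2, $0\le\epsilon_t\le(\mu E/4+o(1))\eta_t$.

**Lemma 4.** *In both noise models, $\sup_t\mathbb E\|z_t\|^{2q}<\infty$ for every integer $q\ge1$. The bound is uniform over instances with the same $x^*,\mu,\rho$ and bounded $u_i$.*

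*Proof.* We have $z_{t+1}=(1+\epsilon_t)(z_t+\zeta_t)$, where $\zeta_t=-\sqrt{\eta_t}\,Y_t/K$. The gradients are Lipschitz. Hence $Z_i$ equals $Ef_i(x)$, plus a centered Gaussian, plus a term whose $L^{2q}$ norm is $O(\eta(1+\|x-x^*\|))$. Each user is selected with probability $K/N$, so

$$\mathbb E_t\zeta_t=-\sqrt{\eta_t}\,E\,\nabla L(x^{(t)})+O\big(\eta_t^{3/2}(1+\|z_t\|)\big),\qquad(\mathbb E_t\|\zeta_t\|^{2q})^{\frac1{2q}}=O\big(\sqrt{\eta_t}+\eta_t\|z_t\|\big).\tag{9}$$

Strong convexity gives $\sqrt{\eta_t}\,z_t^\top\nabla L(x^{(t)})\ge\mu\eta_t\|z_t\|^2$. Expanding $\|z_t+\zeta_t\|^{2q}$ to second order then yields

$$\mathbb E_t\|z_t+\zeta_t\|^{2q}\le\big(1-(2q\mu E-o(1))\eta_t\big)\|z_t\|^{2q}+O\big(\eta_t(1+\|z_t\|^{2q-2})\big).$$

Multiply by $(1+\epsilon_t)^{2q}$ and apply Young's inequality. For large $t$,

$$\mathbb E\|z_{t+1}\|^{2q}\le(1-q\mu E\eta_t)\,\mathbb E\|z_t\|^{2q}+O(\eta_t).$$

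The moments are finite for each fixed $t$, so the claim follows by induction. ∎

Fix an admissible set $\mathcal S$, and let $I_t=\mathbf 1\{\mathcal S^{(t)}=\mathcal S\}/\Pr[\mathcal S^{(t)}=\mathcal S]$.

**Lemma 5.** *There is a nondegenerate Gaussian measure $\gamma$ such that, for every polynomial $\psi$ and all finitely supported deterministic weights $a_t\ge0$, with $a_{-1}=0$,*

$$\mathbb E\Big|\sum_ta_t\eta_t\big(I_t\psi(z_t)-\gamma(\psi)\big)\Big|=O\Big(\sum_t|a_t-a_{t-1}|+\Big(\sum_ta_t^2\eta_t\Big)^{1/2}+\sum_ta_t\big(\eta_t^{3/2}+\epsilon_t\big)\Big).$$

*Proof.* Let $\Sigma$ be the second moment of $Y_t/K$ at $(\eta,x)=(0,x^*)$, averaged over the selection. It is positive definite because $\sigma>0$. Let $\gamma$ be the stationary law of the Ornstein–Uhlenbeck generator

$$\mathcal A\phi(z)=-E\,z^\top\nabla^2L(x^*)\nabla\phi(z)+\tfrac12\mathrm{tr}\big(\Sigma\nabla^2\phi(z)\big).$$

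In an eigenbasis of $\nabla^2L(x^*)$, this operator is triangular on monomials, with nonzero diagonal in positive degrees. Since $\gamma(\mathcal A\phi)=0$, it follows that $\psi-\gamma(\psi)=\mathcal A\phi$ for some polynomial $\phi$.

By (9), Taylor's formula and Lemma 4,

$$\phi(z_{t+1})-\phi(z_t)=\eta_t\mathcal A\phi(z_t)+\beta_t+\beta_t'.$$

Here $\beta_t$ is a martingale difference with variance $O(\eta_t)$, and $\mathbb E|\beta_t'|=O(\eta_t^{3/2}+\epsilon_t)$. Multiplying by $a_t$ and summing by parts proves the bound with $I_t$ replaced by $1$. The remaining sum $\sum_ta_t\eta_t(I_t-1)\psi(z_t)$ is a martingale with variance $O(\sum_ta_t^2\eta_t^2)$. ∎

Let $U_t=(Y_t,Y_tY_t^\top)$. Given $\mathcal S^{(t)}=\mathcal S$, its conditional mean is a smooth function of $(\eta_t,x^{(t)})$. Denote its Taylor coefficients at $(0,x^*)$ by $\theta_{k,m}$, and put $Q_j(z)=\sum_{2k+|m|=j}\theta_{k,m}z^m$. For each fixed $n$, Appendix A and Lemma 4 give

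$$I_tU_t=I_t\sum_{j\le n}\eta_t^{j/2}Q_j(z_t)+\varepsilon_t+\varepsilon_t',\tag{10}$$

where $\varepsilon_t$ is a martingale difference with bounded moments, and $\varepsilon_t'$ is $O(\eta_t^{(n+1)/2})$ in every $L^q$ with $q<\infty$.

**Proof of Part 1.** Write $\langle X_t\rangle_J=\Lambda_6(J)^{-1}\sum_{t<J}\eta_t^6I_tX_t$. Apply Lemma 5 with $a_t=\eta_t^5\mathbf 1\{t<J\}$, noting that $\eta_t^5\epsilon_t=O(\eta_t-\eta_{t+1})$ is summable. With (10) for $n=j$, we get for every polynomial $\psi$ and every $j\le6$

$$\langle\psi(z_t)\rangle_J\to\gamma(\psi),\qquad\Big\langle\psi(z_t)\,\eta_t^{-j/2}\Big(U_t-\sum_{l<j}\eta_t^{l/2}Q_l(z_t)\Big)\Big\rangle_J\to\gamma(\psi Q_j).\tag{11}$$

The condition $j\le6$ controls the martingale term, whose variance is $O(\Lambda_{12-j}(J)/\Lambda_6(J)^2)=O(1/\Lambda_6(J))$.

The $L^1$ errors in (11), and in $x^{(J)}\to x^*$, are at most a constant times

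$$\Lambda_6(J)^{-1/2}+\Lambda_{13/2}(J)/\Lambda_6(J)+\sqrt{\eta_J}.$$

This quantity tends to zero and depends only on the schedule. Choose a deterministic subsequence along which it is summable. Along that subsequence, all these limits hold almost surely, for every instance.

The server thus obtains $x^*$, then every $z_t$, and then the moments of $\gamma$. The moment matrices of $\gamma$ are positive definite, so (11) determines $Q_0,\dots,Q_6$ in turn. These contain all $\theta_{k,m}$ of weight at most $6$, which give the invariants (5) at $x^*$ as described in Section 4. By Theorem 1, the invariants determine the jet up to order. This last map is semialgebraic, and hence measurable. ∎

**Proof of Part 2.** Fix an integer $n\ge1/\alpha$. On the rounds $J/2\le t<J$ with $\mathcal S^{(t)}=\mathcal S$, fit $U_t$ by least squares with the monomials $\eta_t^k(x^{(t)}-x^*)^m$ of weight at most $n$. Their span is invariant under translation in $x$, so the server does not need to know $x^*$.

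Rescale the regressors to $(\eta_t/\eta_J)^{k+|m|/2}z_t^m$. Apply Lemma 5 with weights of the form $(\eta_t/\eta_J)^c/\eta_t$ on the window. Its error bound is $o(J)$. The normalized Gram matrix therefore converges in probability to that of the functions $\tau^{-\alpha(k+|m|/2)}z^m$ under $d\tau\,d\gamma$ on $[\frac12,1]\times\mathbb R^d$. These functions are linearly independent, so the limit is positive definite.

By (10), the rescaled coefficients have error $O(J^{-1/2}+\eta_J^{(n+1)/2})=O(J^{-1/2})$ in probability. Now re-expand the fitted polynomial at $(0,x^{(J)})$. Since $z_J$ is bounded in probability, the Taylor coefficients of weight $j\le6$ at this point have error $O(J^{-1/2}\eta_J^{-j/2})$ in probability. The invariants at $x^{(J)}$ thus have error $O(J^{-(1-6\alpha)/2})$ in probability.

It remains to invert stably. On the image of the generic jets, the inverse map of Theorem 1, with the users sorted lexicographically, is semialgebraic. A semialgebraic map is $C^1$ on the strata of a finite stratification (Bochnak, Coste, and Roy 1998). It is therefore locally Lipschitz outside a subset of smaller dimension. The fibres are finite, so the preimage of that subset also has smaller dimension, and we exclude it as nongeneric.

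The server chooses a generic jet whose invariants minimize the distance to the estimate, up to $1/J$. The true jet at $x^{(J)}$ converges in probability to the generic jet at $x^*$. With probability tending to one it is thus a candidate, and the local Lipschitz bound gives the claimed rate. ∎

## D The Converse: Proof of Theorem 3

Fix a smooth, compactly supported function $\chi$ that equals $1$ near $0$. We consider families

$$L_i^\delta(x)=L_i(x)+\chi(x-x^*)\,\phi_i^\delta(x-x^*),\qquad i\in\mathcal G,\tag{12}$$

with all other users unchanged. The $\phi_i^\delta$ are polynomials of bounded degree without constant term. They depend smoothly on $\delta$, vanish at $\delta=0$, and sum to zero. For small $\delta$, these instances satisfy Assumption 1 and have the same minimizer $x^*$.

**Lemma 6.** *In either noise model, suppose that the Taylor coefficients of weight less than $r$ of the characteristic function of $Z_{\mathcal G}$ at $(0,x^*)$ do not depend on $\delta$. Then $\mathrm{TV}(\mathbb P^J_{\mathbf L},\mathbb P^J_{\mathbf L^\delta})=O(\|\delta\|\Lambda_r(J)^{1/2})$, uniformly in $J\le\infty$.*

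*Proof.* Fix an admissible set. Write its aggregate as $Y=Y'+g$, where $g$ is the sum of the Gaussian vectors added last. It is independent of $Y'$. If $\varphi$ is the density of $g$, then $Y$ has the positive density $\pi(v)=\mathbb E\varphi(v-Y')$.

Let $\partial$ be a derivative of any order in $(\eta,x,\delta)$. Then $\partial\pi/\pi$ is the conditional expectation, given $Y=v$, of a polynomial in $g$ and the derivatives of $Y'$. By Jensen's inequality, its moments under $\pi$ grow at most polynomially in $\|x\|$. Every derivative of $\sqrt\pi$ is $\sqrt\pi$ times a polynomial in such ratios, so its $L^2$ norm also grows at most polynomially.

The characteristic function of $Y$ is the product of those of its batches. By uniqueness of Fourier transforms, the coefficients of $\pi$ of weight less than $r$ do not depend on $\delta$. The same follows for $\sqrt\pi$. Hence the map $h\mapsto\nabla_\delta\sqrt\pi$, evaluated at $(\eta,x)=(h^2,x^*+hz)$, has vanishing derivatives of all orders below $r$ at $h=0$. Taylor's formula gives, for some constant $c$,

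$$\|\nabla_\delta\sqrt\pi\|_2^2=O\big(\eta^r(1+\|z\|)^c\big).$$

Let $\Pi$ be the density of the $J$-round transcript, and let $\pi_t$ be the conditional density of $Y_t$. The scores of successive rounds are martingale differences. By Lemma 4, uniformly in small $\delta$,

$$\|\nabla_\delta\sqrt\Pi\|_2^2=\sum_{t<J}\mathbb E\|\nabla_\delta\sqrt{\pi_t}\|_2^2=O(\Lambda_r(J)).$$

Integrate along the segment from $0$ to $\delta$, and use $\mathrm{TV}\le\|\sqrt{\Pi^\delta}-\sqrt{\Pi^0}\|_2$. The case $J=\infty$ follows by taking the supremum over $J$. ∎

*Proof of Theorem 3.* We apply Lemma 6 with $r=6$, so only the powers $\eta^0,\eta^1,\eta^2$ matter. By Lemma 1, it suffices to keep the summed loss fixed, together with the expansions at $x^*$ of $P$ to order three and of $M$ and $V$ to order one.

We vary the derivatives of orders $1,\dots,5$ of the losses at $x^*$. Fixing $DM$ is equivalent to fixing $\Gamma$. Fixing $DV$ is equivalent to fixing $W$ and the symmetric part of $DV$. Since $P=\nabla\frac12\sum_i\|f_i\|^2$, each $D^jP$ is a symmetric tensor. We arrange the constraints as follows.

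| Row | Variables | Quantities held fixed |
|---|---|---|
| 1 | $H_i$ | $\sum_iH_i,\ M$ |
| 2 | $u_i$ for the two users outside $\mathcal I$ | $\sum_iu_i,\ P$ |
| 3 | $C_i$ | $\sum_iC_i,\ \Gamma,\ DP,\ V,\ W$ |
| 4 | $\nabla^4L_i$ | $\sum_i\nabla^4L_i,\ D^2P$, symmetric part of $DV$ |
| 5 | $\nabla^5L_i$ | $\sum_i\nabla^5L_i,\ D^3P$ |

No quantity depends on the variables of a later row, so the Jacobian is block triangular. Its diagonal blocks are polynomial in $(u_i,H_i)$. To show that they are generically onto, it suffices to do so at one point.

Take $u_i=\lambda_i\mathbf e_1$ and $H_i=\mathrm{diag}(h_{i1},\dots,h_{id})$, with the points $(\lambda_i,h_i)$ generic. We use the fact that $k$ linearly independent polynomials have independent evaluation vectors at $k$ or more generic points.

- **Rows 1 and 2.** The block splits by entries. It pairs the users' values of an entry with the evaluation vectors of $1,\,h_a+h_b$ in row 1, and of $1,\,h_a$ in row 2. Two users suffice.

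- **Row 3.** Up to nonzero constants, the outputs of the block are
$$\sum_iC_{i,abp},\quad\sum_ih_{ip}C_{i,abp},\quad\sum_i\lambda_iC_{i,ab1},\quad\sum_i\lambda_i^2C_{i,a11},\quad\sum_i\lambda_i(h_{ia}-h_{ib})C_{i,ab1}\ \ (a<b).$$
Each involves a single multiset of three indices. A multiset is paired with $1$ and with $h_p$ for each of its distinct indices $p$. If it has the form $\{a,b,1\}$, it is also paired with $\lambda$, and with $\lambda(h_a-h_b)$ when $a\ne b$. If it has the form $\{a,1,1\}$, it is further paired with $\lambda^2$. In every case there are at most six polynomials, and they are linearly independent. So $T\ge6$ suffices.

- **Row 4.** By (6), the outputs are, up to nonzero constants, the sums $\sum_i\lambda_i^j\nabla^4L_i$ contracted $j$ times with $\mathbf e_1$, for $j=0,1,2$. The three sums can be prescribed independently, and contraction with $\mathbf e_1$ is onto.

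- **Row 5.** The same argument applies to $\nabla^5L_i$ with $j=0,1$.

The Jacobian is therefore onto at a generic jet. By the implicit function theorem, we can replace $u_i$ by $u_i+\delta_i$ for $i\in\mathcal I$, and adjust the listed variables smoothly in $\delta$, so that all listed quantities stay fixed. Let $\phi_i^\delta$ be the polynomial of degree at most $5$ that realizes these changes. The sums of the derivatives of orders $1,\dots,5$ are fixed, so $\sum_i\phi_i^\delta=0$. Lemma 6 applied to (12) completes the proof. ∎

## E Output Noise: Proof of Theorem 4

Let $y=x-x^*$, and let $\bar Z_i(\eta,y)$ be user $i$'s update before the noise is added. Now $Z_{\mathcal G}$ is Gaussian with mean $\sum_i\bar Z_i$ and constant covariance. Let $\Psi(L_i)$ be the part of the Taylor series of $\bar Z_i$ of weight less than $r$. It is a polynomial in the derivatives of $L_i$ of orders $1,\dots,r$ at $x^*$.

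By Lemma 6, it suffices to keep $\sum_i\Psi(L_i)$ fixed using polynomials $\phi_i^\delta$ of degree at most $r$. The $\eta^0$ part of this constraint forces $\sum_i\phi_i^\delta=0$, as (12) requires.

The $\eta^0$ and $\eta^1$ coefficients of $\bar Z_i$ are $Ef_i$ and $-\binom E2H_if_i$, and both are gradients. So $\Psi$ takes values in the space $\mathcal U$ of vector polynomials of weight less than $r$ whose $\eta^0$ and $\eta^1$ parts are gradients in $y$. We show that the differential of the sum over $r^3$ users is onto $\mathcal U$ at one point, and hence generically. The implicit function theorem then lets the $r^3$ users outside $\mathcal I$ compensate for any small $\delta$.

**First Part (The differentials span $\mathcal U$).** Linearize at the quadratic with gradient $\lambda\mathbf e_1$ at $x^*$ and Hessian $H=\mathrm{diag}(h)$. In the direction of a polynomial $\phi$, the derivative of $\bar Z$ is

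$$\sum_{e<E}(I-\eta H)^{E-1-e}\,\nabla\phi\Big((I-\eta H)^ey-\eta\lambda\sum_{j<e}(1-\eta h_1)^j\,\mathbf e_1\Big).\tag{13}$$

Consider the span of the truncations of (13) over all $\lambda$, $h$ and $\phi$. It contains every coefficient of these truncations as polynomials in $(\lambda,h)$. The $\eta^k$ part of (13) is homogeneous of degree $k$ in $(\lambda,h)$, so different values of $k$ separate.

The coefficient of $\lambda^k$ is

$$\frac{(-\eta)^k}{k!}\Big(\sum_{e<E}e^k\Big)\nabla\partial_1^k\phi.$$

These coefficients give all gradients at level $k$.

Next, $\nabla^2\psi\,Hy+H\nabla\psi=\nabla(y^\top H\nabla\psi)$ for every $\psi$. Modulo gradients, the terms of (13) of degree $k-1$ in $\lambda$ and degree one in $h$ therefore equal

$$\frac{(-\eta)^k\lambda^{k-1}}{(k-1)!}\Big(\sum_{e<E}(E-1-2e)\,e^{k-1}\Big)H\nabla\partial_1^{k-1}\phi.$$

For $k\ge2$ the sum is negative, as one sees by pairing $e$ with $E-1-e$. The coefficient of $h_a$ then gives every field $\eta^ky^m\mathbf e_a$. In both steps $\phi$ has degree at most $|m|+k+1\le r$. The span is thus all of $\mathcal U$.

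**Second Part ($r^3$ users suffice).** Grade the monomial $y^m$ by $(m_2,\dots,m_d)$, and give the field $\eta^ky^m\mathbf e_a$ the grade of $y^my_a$. The space $\mathcal U$ is the direct sum of its graded pieces, and (13) preserves the grade.

A monomial field of a given grade is determined by $k$, $m_1$ and $a$. These take at most $\lceil r/2\rceil$, $r$ and $r+1$ values respectively, so each piece has dimension at most $r^3$. By the first part, each piece is spanned by the images of (13) at some $r^3$ points $(\lambda,h)$. This is a maximal-rank condition, so $r^3$ generic points span all pieces at once. ∎
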